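# ONLINE SAMPLING AT MULTIPLE RATES: A SHARP ORACLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

A noisy signal is sampled once, from left to right, at a rate that may vary up to $\rho$, and at most $\nu$ observations may be taken. We construct a rule whose mean squared error, for every bounded signal, is within a factor $O(\log^2\nu)$ of that of an oracle who knows the signal and chooses both a piecewise polynomial model and the allocation of observations. The errors need only have bounded variance. When $\rho\ge\nu^{1+\epsilon}$, no online rule has a factor of smaller order, and every design fixed in advance loses a power of $\nu$. If the size of the oracle's risk is known, the best factor is of order $\log\nu$, whether or not the sampler may go back in time. We also strengthen the uniform consistency result of Hall and Penev (2004). Bursts of frequency $o(\rho/\log\rho)$ can be recovered even when no part of them can be resolved at the base rate.

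## 1. Introduction.

A recording device can usually sample much faster for a short time than it can afford to on average. It must decide when to do so from the data already recorded, since a time that has passed cannot be sampled again.

Hall and Penev (2004) proposed switching between a base rate $\rho_1$ and a high rate $\rho_2$ according to the sizes of empirical wavelet coefficients. Their Theorems 4.4–4.7 show that this consistently recovers a burst of fluctuations with frequencies of smaller order than $\rho_2^{1-c}$, where $c>0$. The burst must be announced by a fluctuation slow enough to be resolved at rate $\rho_1$, and the errors must have more than six moments. They give no risk bound for the switching procedure and no lower bound.

How close can an online rule come to a sampler who knows where the signal is difficult? We answer this question up to a constant factor, for arbitrary bounded signals and under a budget that is never exceeded. The best ratio of risks is of order $\log^2\nu$. One logarithm is the cost of searching for features of unknown amplitude. The other is the cost of spending the budget without knowing how difficult the rest of the signal will be.

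The rule is simple to describe. It extrapolates the recent past and checks the extrapolation with short sequential tests, which start at random times and run at the peak rate. These tests react to oscillations far above the average sampling rate. When one of them rejects, the sampling rate jumps up. It then decays as the inverse square root of the time since the rejection. Used in a two-rate scheme, the same tests remove the need for a slow fluctuation at the start of a burst.

The comparison with an oracle follows Donoho and Johnstone (1994), whose design is fixed. For designs that may revisit the whole interval, Castro, Willett and Nowak (2005) showed that feedback does not improve $L_2$ rates over Hölder classes. Bull (2013) obtained polynomial gains in the supremum norm, optimal up to logarithmic factors, when fine-scale roughness is signalled at coarser scales. Our oracle inequality concerns a different loss, and needs neither that condition nor a second pass. Optimal allocations for particular estimators were studied by Goetz, Tewari and Zimmerman (2018) and Panknin, Müller and Nakajima (2021).

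The closest bound in form to ours is that of Chen, Luo, Ma and Zhang (2020) for online linear regression, which also involves a squared sum of square roots of durations. There the model is exactly linear, and freely observed covariates tell the sampler when to query. Here changes must be discovered from the responses that are paid for. Detection of a single change under a sampling constraint was treated by Banerjee and Veeravalli (2013) and Chandar and Tchamkerten (2015). The sources of particular techniques are given where they are used.

## 2. Methodology.

**2.1. Model for the data.** Let $2\le\nu\le\rho$ be integers and put $L=\lceil\log_2\nu\rceil$. The available sampling times are $k/\rho$, for $1\le k\le\rho$, and we write $g_k=g(k/\rho)$. If grid point $k$ is sampled we record

$$Y_k=g_k+\varepsilon_k. \tag{2.1}$$

Throughout, $|g|\le1$ and the errors are independent, with mean zero and variance at most 1. Other known bounds reduce to these by rescaling.

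An *online rule* decides whether to observe $Y_k$ using only its earlier observations and independent randomization. It has *budget* $\nu$ if it never takes more than $\nu$ observations. Put $\|x\|_A^2=\sum_{k\in A}x_k^2$, omitting $A$ when it is the whole grid. The risk of an estimator is

$$R(\hat g,g)=\rho^{-1}E\|\hat g-g\|^2 .$$

**2.2. Ideal risk.** Fix an integer $r\ge1$. A *run* is a set of consecutive grid points, and "polynomial" means polynomial of degree less than $r$. A *piecewise polynomial* $f$ consists of a partition of the grid into runs $I$, called pieces, and a polynomial on each. Let $K(f)$ be the number of pieces, and put

$$S(f)=\sum_I(|I|/\rho)^{1/2},\qquad\text{so that}\quad 1\le S(f)^2\le K(f).$$

An oracle who fits this model with $n_I$ observations on piece $I$ has a variance term of order $\sum_I|I|/(\rho n_I)$. The constraints are $\sum_I n_I\le\nu$ and $n_I\le|I|$. Under them this sum is at least $\max(S^2/\nu,K/\rho)$. The capped Neyman allocation $n_I=\min\{|I|,\nu(|I|/\rho)^{1/2}/S\}$ makes it at most $S^2/\nu+K/\rho$. We therefore define the *ideal risk* by

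$$R^*(g)=\min_f\{\rho^{-1}\|g-f\|^2+S(f)^2/\nu+K(f)/\rho\}. \tag{2.2}$$

At a constant sampling rate the variance term would be $K/\nu$. This is much larger than $S^2/\nu$ when most of the pieces occupy a small part of the record.

**2.3. Probes.** Let $\chi(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$ be the influence function of Catoni (2012). A *probe* is specified by a starting point $k$, an amplitude $\eta$ with $0<|\eta|\le1$, a baseline sequence $p$ with $|p|\le1$, and a threshold $H>0$. It observes consecutive grid points and computes

$$Z_i=\sum_{t=k}^{k+i-1}\big[\chi\{\eta(Y_t-p_t)\}-4\eta^2\big]. \tag{2.3}$$

It stops when $Z_i\le-1$ or $Z_i\ge H$, and in the second case it *raises an alarm*. Probes that overlap share their observations.

A probe is a robust form of Wald's sequential test. Such tests were used to search for rare alternatives by Malloy, Tang and Nowak (2012) and Jamieson, Haas and Recht (2016). The idea of starting checks at random times, with one stream of checks for each dyadic amplitude, comes from Auer, Gajane and Ortner (2019).

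**2.4. Rate-switching rule.** The rule divides the grid into consecutive *cycles*, and each cycle into consecutive *blocks*. A cycle has a parameter $h>0$, specified in Section 2.6. Its blocks $j=0,1,\ldots$ have scheduled length $\ell$ and *tolerance* $w$ given by

$$\ell=2^j\ell_0,\qquad \ell_0=\lceil\max(h^2,L^2/h^2)\rceil,\qquad w=h\ell^{1/2}. \tag{2.4}$$

The *span* $D$ of a block consists of those of its $\ell$ scheduled points that do not exceed $\rho$. We write $B\subseteq D$ for the part actually traversed. Block 0 is the *opening block*, and for it $B=D$. The later blocks are *monitored*, against a baseline $p$ defined in Section 2.5, as follows.

(R.1) At each point of the block, and for each $\eta\in\mathcal E=\{\pm2^{-j}:0\le j\le L\}$, independently start a probe with probability $\kappa\eta^2/w$. The threshold is $H=L$. The constant $\kappa\in(0,1)$ depends only on $r$ and is chosen in Section 4.3.

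(R.2) Raise an alarm also when the number of grid points observed by the probes of this block reaches $L\ell/w$.

(R.3) The first alarm ends the block and the cycle, and a new cycle begins at the next grid point. If the span is completed without an alarm, the next block of the cycle begins. In either case all running probes are discarded.

**2.5. Estimator.** At the start of each block whose span does not contain the last grid point, draw $m=\lceil\ell/w\rceil$ points $U_1,\ldots,U_m$ independently and uniformly from the span. Observe them as they are reached. Let $\{\phi_a\}$ be a basis of the polynomials of degree less than $\min(r,\ell)$, orthonormal for counting measure on the span. If the block is completed, put

$$\tilde p=\sum_a\hat b_a\phi_a,\qquad \hat b_a=\frac{\ell}{m}\sum_{i=1}^m\phi_a(U_i)Y_{U_i}. \tag{2.5}$$

The baseline $p$ for the next block of the cycle is $\tilde p$ truncated to $[-1,1]$. On a monitored block we take $\hat g=p$.

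On an opening block with $h^2\ge L$ we take $\hat g=0$. On an opening block with $h^2<L$ we observe every point and use the following estimator.

For each run $A\subseteq B$, fix a $\nu^{-1}$-net, in the supremum norm on $A$, of the polynomials bounded by 1 on $A$. It can be chosen with at most $(3\nu)^r$ elements. A *candidate* $x$ is a function on $B$ that agrees with a net element on each run of some partition of $B$. If $j$ is the least number of runs needed, put $\pi(x)=j(r+1)\log(3\nu)$. Let $\hat g$ minimize, over candidates $x$,

$$\pi(x)+\max_y\{T(x,y)-\pi(y)\},\qquad T(x,y)=\sum_{k\in B}\chi\Big\{\frac{y_k-x_k}{20}\Big(Y_k-\frac{x_k+y_k}{2}\Big)\Big\}, \tag{2.6}$$

where $y$ also ranges over candidates. This way of combining pairwise tests is that of Baraud, Birgé and Sart (2017).

**2.6. Keeping to the budget.** Let $v_i$ be the sum of $\ell^{1/2}$ over the blocks begun in cycle $i$, and put $V_i=V_{i-1}+v_i$. The parameter of cycle $i$ is

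$$h_i=\min(\rho^{1/2},\,36L^2V_{i-1}/\nu),\qquad V_0=\rho^{1/2}. \tag{2.7}$$

If a bound $\delta\ge1/\nu$ on $R^*(g)$ is known, we use instead

$$h_i=\min\{\rho^{1/2},\,36LV_{i-1}^2/(\nu V_0)\},\qquad V_0=(\nu\delta\rho)^{1/2}. \tag{2.8}$$

Tuning by a running total is familiar in online learning; see Auer, Cesa-Bianchi and Gentile (2002).

**2.7. A dual-rate variant.** For uniform recovery we use a simpler rule, which we describe on the time scale $[0,1]$. It has a monitoring rate $\rho_0\le\rho$, a window length $\tau$ that is a multiple of $1/\rho$, and a least amplitude $\eta_0$. The *median of means* of a set of observations is found by splitting them into $\lceil16\log\rho\rceil$ groups of nearly equal size and taking the median of the group means [Nemirovsky and Yudin (1983)].

Divide time into windows of length $\tau$, and observe $\lfloor\rho_0\tau\rfloor$ prespecified grid points in each complete window. Their median of means, truncated to $[-1,1]$, is the constant baseline for the next window.

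Call time $t$ *fast* if an alarm occurred in $[t-2\tau,t)$, and *slow* otherwise. Every fast grid point is observed. At each grid point after the first window, and for each $\eta=\pm2^{-j}$ with $\eta_0\le|\eta|\le1$, a probe with $H=3\log\rho$ is started. This happens with probability 1 at fast times, and independently with probability $\eta^4\rho_0/\rho$ at slow times. A probe runs until it stops or its window ends.

## 3. Theoretical properties.

The results of this section establish four properties. Proofs are in Section 4.

PROPERTY I (The rule is nearly as good as the oracle). It keeps to its budget, and its risk is at most a constant multiple of $L^2R^*(g)$ for every signal. See Theorem 3.1.

PROPERTY II (The logarithmic factors are exact). No online rule improves on the order $L^2$. Knowing the size of the ideal risk saves exactly one factor $L$. See Theorems 3.2 and 3.3.

PROPERTY III (Feedback gives polynomial gains). Designs chosen in advance lose a power of $\nu$, and the gain is realized on signals with short bursts. See Theorem 3.4 and Corollary 3.5.

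PROPERTY IV (A burst need not announce itself). It can be detected, followed and recovered uniformly even if all its frequencies lie far above the base rate. See Theorem 3.6.

We begin with the main result.

THEOREM 3.1. *The rule of Sections 2.4 and 2.5, with $h_i$ given by (2.7), has budget $\nu$. For every signal $g$ and every piecewise polynomial $f$,*

$$R(\hat g,g)\le C\Big\{\frac{\|g-f\|^2}{\rho}+\frac{L^2S(f)^2}{\nu}+\frac{LK(f)}{\rho}\Big\}, \tag{3.1}$$

*where $C$ depends only on $r$. In particular, $R(\hat g,g)\le CL^2R^*(g)$.*

For the next two lower bounds we fix $\epsilon\in(0,1)$ and assume that

$$\text{the errors are }N(0,1),\qquad \rho\ge\nu^{1+\epsilon},\qquad \nu\ge\nu_0(\epsilon), \tag{3.2}$$

where $\nu_0(\epsilon)$ is sufficiently large.

THEOREM 3.2. *Assume (3.2). For every online rule with budget $\nu$, and every estimator, there is a signal with*

$$R(\hat g,g)\ge cL^2R^*(g),$$

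*where $c>0$ depends only on $\epsilon$.*

To separate the two logarithms, put $\mathcal G(\delta)=\{g:|g|\le1,\ R^*(g)\le\delta\}$. An *unrestricted design* chooses at most $\nu$ grid points sequentially, in any order. Repetitions are allowed, and each observation has a fresh error.

THEOREM 3.3. (a) *The rule with $h_i$ given by (2.8) has budget $\nu$, and $R(\hat g,g)\le CL\delta$ for all $g\in\mathcal G(\delta)$, where $C$ depends only on $r$.*

(b) *Assume (3.2) and $17/\nu\le\delta\le\nu^{-\epsilon}$. For every unrestricted design and every estimator, $\sup_{g\in\mathcal G(\delta)}R(\hat g,g)\ge cL\delta$, where $c>0$ depends only on $\epsilon$.*

In this range, therefore, the minimax risk over $\mathcal G(\delta)$ is of order $\delta\log\nu$, and the freedom to go back in time changes only the constant. Feedback itself cannot be given up.

THEOREM 3.4. *Suppose the errors are $N(0,1)$, and at most $\nu$ sampling times are chosen in advance, possibly at random. For every estimator there is a signal with*

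$$R(\hat g,g)\ge c\min(\nu^{1/2},\rho/\nu)\,R^*(g),$$

*where $c>0$ is an absolute constant.*

Next we apply (3.1) to smooth signals interrupted by bursts. The rule is given no information about the bursts.

COROLLARY 3.5. *Suppose $[0,1]$ is divided into $m$ intervals, on each of which $g$ has $r$ continuous derivatives. Suppose $|g^{(r)}|\le\alpha^r$ on some of them, which together contain a proportion $\Pi$ of the grid, and $|g^{(r)}|\le1$ on the rest. Then the rule of Theorem 3.1 satisfies*

$$R(\hat g,g)\le C\bigg[\Big(\frac{L^2}{\nu}\Big)^{2r/(2r+1)}+\Pi\Big\{\alpha\Big(\frac{\Pi L^2}{\nu}+\frac L\rho\Big)\Big\}^{2r/(2r+1)}+\frac{mL^2}{\nu}\bigg]. \tag{3.3}$$

Apart from logarithms, the middle term is the error that results from sampling the bursts at rate $\min(\rho,\nu/\Pi)$. That is the highest rate affordable to someone who knows where they are.

We turn to uniform recovery in the model (4.10) of Hall and Penev (2004):

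$$g(t)=g_{\rm s}(t)+\sum_i\gamma\{\alpha_i(t-s_i)\}. \tag{3.4}$$

Here $g_{\rm s}$ and $\gamma$ are fixed Lipschitz functions on the line, with $\sup|g_{\rm s}|+\sup|\gamma|\le1$. The function $\gamma$ vanishes outside $[-1,1]$ and is not identically zero. The intervals $[s_i-\alpha_i^{-1},s_i+\alpha_i^{-1}]$, which we call the supports of the fluctuations, have disjoint interiors and lie in $\mathcal J=[t_0,t_2]\subseteq[\tau,1-\tau]$.

All other quantities may depend on $\rho$, which tends to infinity. Call a fluctuation *sharp* if $\alpha_i\ge2/\tau$. Assume that

(3.5) $\quad\eta_0\to0$, $\ \tau/\eta_0\to0$ and $\eta_0^2\rho_0\tau/\log\rho\to\infty$;

(3.6) $\quad\max_i\alpha_i\le\bar\alpha$, where $\bar\alpha=o(\rho/\log\rho)$ is given;

(3.7) $\quad$for some $t_1\in\mathcal J$, the sharp fluctuations supported in $[t_0,t_1]$ satisfy $\rho_0\sum\alpha_i^{-1}\to\infty$;

(3.8) $\quad$each closed subinterval of $\mathcal J$ of length $\tau$ contains the support of a fluctuation.

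Let $\hat g(t)$ be the median of means from the first $\lceil(\rho\log\rho/\bar\alpha)^{1/2}\rceil$ grid points at or after $t$, if all of them were observed. Otherwise put $\hat g(t)=0$.

THEOREM 3.6. *Assume (3.4)–(3.8), and use the rule of Section 2.7. With probability tending to 1, all times in $[t_1,t_2+\tau]$ are fast and all times outside $[t_0,t_2+4\tau]$ are slow. The number of observations is at most $\rho(t_2-t_0+5\tau)+O_p(\rho_0)$, and*

$$\sup_{t_1\le t\le t_2}|\hat g(t)-g(t)|\to0\quad\text{in probability.}$$

To compare this with Hall and Penev's theorems, let $\rho=\rho_2$ grow at most polynomially in $\rho_1$. Take $\tau$ to be their delay $\tau_0$, and $\rho_0=\rho_1/\log\rho_1$. The rule can then be added to regular sampling at rate $\rho_1$, at a cost $o_p(\rho_1)$ away from the burst.

Their triggering condition (4.6) implies (3.7), and their persistence condition (4.11) implies (3.8). Condition (3.7), however, concerns only the total width of the early fluctuations, all of which may have frequencies far above $\rho_1$. The frequency limit rises from $\rho_2^{1-c}$ to $\rho_2/\log\rho_2$, and two moments replace more than six.

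We close with an example of the gains and a note on the costs. Take $r=2$, a single burst, $\Pi=\nu^{-1/2}$, $\alpha=\nu$ and $\rho\ge\nu^{3/2}$. Then (3.3) is $O\{(L^2/\nu)^{4/5}\}$, as it would be with no burst. At constant rate $\nu$ the fluctuations can vanish at every sampling time, so the worst-case risk is at least of order $\nu^{-1/2}$.

For a spatially homogeneous signal, on the other hand, (3.3) exceeds the usual constant-rate bound by a logarithmic factor. We have not tried to optimize constants or to make (2.6) cheap to compute.

## 4. Proofs.

In Sections 4.1–4.3, $C$ and $c$ denote positive constants depending only on $r$, unless stated otherwise. We regard every $Y_k$ as defined whether or not it is observed. Likewise, the path of a probe is defined whether or not the probe is started.

**4.1. Preliminary lemmas.** For real $x$ we have $\exp\chi(x)\le1+x+x^2/2$. Hence, if $X$ has mean $d\in[-2,2]$ and variance at most 1, then for all real $\theta$,

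$$E\exp\chi(\theta X)\le\exp(\theta d+\tfrac52\theta^2). \tag{4.1}$$

LEMMA 4.1. *Consider a probe with nonrandom starting point $k$, amplitude $\eta$ and baseline $p$. Let $\bar d_i$ be the average of $g-p$ over $\{k,\ldots,k+i-1\}$.*

(a) *Suppose $|\bar d_i|\le|\eta|$ for all $i\le m$. Then the probe raises an alarm within $m$ steps with probability at most $\exp(-H)$. The expected number of those $m$ steps that it takes is at most $9/\eta^2$.*

(b) *Suppose $\eta\bar d_i\ge7\eta^2$ for all $i\le m$. Then, for $x>0$,*

$$P(Z_i\le i\eta^2/2-x\text{ for some }i\le m)\le\exp(-x).$$

*In particular, if $m\ge2(H+1)/\eta^2$, the probe raises an alarm within $m$ steps with probability at least $1/2$.*

PROOF. By (4.1) and the oddness of $\chi$, the processes

$$\exp(Z_i-i\eta\bar d_i+\tfrac32i\eta^2),\qquad \exp(-Z_i+i\eta\bar d_i-\tfrac{13}2i\eta^2)$$

are nonnegative supermartingales starting at 1. In case (a) the first dominates $\exp(Z_i+i\eta^2/2)$. In case (b) the second dominates $\exp(-Z_i+i\eta^2/2)$. Both probability bounds follow from the maximal inequality for nonnegative supermartingales.

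In case (a) we also have $P(Z_i>-1)\le\exp(1-i\eta^2/2)$, and these bounds sum over $i\ge0$ to at most $9/\eta^2$. The last assertion in (b) is the case $x=1$. ∎

LEMMA 4.2. *Let $q$ be a polynomial, $A$ a run and $a=\max_A|q|>0$. There is a run $A'\subseteq A$, with $|A'|\ge c|A|$, on which $q$ has constant sign and $|q|\ge a/2$. If $|A|\ge r$, and $D$ is a run of at most $2|A|$ points immediately after $A$, then $\|q\|_D^2\le C\|q\|_A^2$.*

PROOF. If $|A|<r$, take $A'$ to be a single maximizing point. Otherwise apply Lagrange interpolation at $r$ points of $A$ spaced $\lfloor|A|/r\rfloor$ apart. It gives $|q|\le Ca$ and $|q'|\le Ca/|A|$ at all real points within $2|A|$ of $A$. The derivative bound yields a run $A'$ around a maximizing point. Then $\|q\|_D^2\le Ca^2|A|\le C\|q\|_{A'}^2$. ∎

We shall also use the maximal inequality of Hardy and Littlewood (1930). For a sequence $x$ on a run $A$, let $x_k^*$ be the largest average of $|x|$ over a run in $A$ that starts at $k$. Then

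$$\|x^*\|_A^2\le4\|x\|_A^2. \tag{4.2}$$

LEMMA 4.3. *Under (2.7) or (2.8), every block and cycle satisfies*

$$L\le w\le\ell\le2\nu w,\qquad v_i\le5\rho^{1/2},\qquad V_i\le6V_{i-1}. \tag{4.3}$$

*Only the last cycle can have $h_i=\rho^{1/2}$, and the rule has budget $\nu$.*

PROOF. The inequalities $L\le w\le\ell$ follow from (2.4). We have $L\rho^{1/2}/\nu\le h_i\le\rho^{1/2}$, so $\ell_0\le\rho$. A monitored block follows a completed block of half its scheduled length, so always $\ell\le2\rho$. Since $\ell/w=\ell^{1/2}/h_i$ and $V_0\ge\rho^{1/2}$, the rest of (4.3) follows by summing a geometric series.

If $h_i=\rho^{1/2}$, the opening block covers the rest of the grid and takes no observations. Any other block takes at most $4L\ell^{1/2}/h_i$ observations. Indeed, (2.5) uses at most $2\ell/w$ and the probes use at most $2L\ell/w$, while a fully observed opening block has $\ell_0^{1/2}\le2L/h_i$.

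Let $N$ be the total number of observations, and let the sums below run over cycles with $h_i<\rho^{1/2}$. Under (2.7) these cycles have $V_i\le6V_{i-1}\le6\nu V_0$. Since $x\le3\log(1+x)$ on $[0,5]$,

$$N\le\frac{\nu}{9L}\sum\frac{v_i}{V_{i-1}}\le\frac{\nu\log(6\nu)}{3L}\le\nu .$$

Under (2.8),

$$N\le\frac{\nu V_0}{9}\sum\frac{v_i}{V_{i-1}^2}\le\frac{2\nu V_0}{3}\sum\Big(\frac1{V_{i-1}}-\frac1{V_i}\Big)\le\nu .\qquad∎$$

**4.2. A single block.** Fix a piecewise polynomial $f$. Truncating it to $[-1,1]$ splits each piece into at most $2r$ pieces. This multiplies $K$ and $S^2$ by at most $2r$ and does not increase $\|g-f\|$. We may therefore assume that $|f|\le1$.

Put $e=g-f$, and let $K_A$ be the number of pieces of $f$ that begin in $A$. In this subsection, probabilities and expectations are conditional on the past at the start of the block. Thus $D$, $\ell$, $w$ and $p$ are fixed, and the errors still to come are independent.

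LEMMA 4.4. *For every block,*

$$E\|\hat g-g\|_B^2\le C\{w+E(\|e\|_B^2+LK_B)\},$$

*where $C$ depends only on $r$ and $\kappa$.*

PROOF. *Opening blocks.* If $h^2\ge L$, the loss is at most $\ell_0\le2w$.

Suppose $h^2<L$. Then $|B|\le\nu$ by Lemma 4.3. At most $\nu^{j-1}(3\nu)^{rj}$ candidates use $j$ runs, so $\sum_y\exp\{-\pi(y)\}\le1$. By (4.1),

$$\log E\exp T(x,y)\le\frac{\|g-x\|_B^2-\|g-y\|_B^2}{40}+\frac{\|x-y\|_B^2}{160}\le\frac{3\|g-x\|_B^2-\|g-y\|_B^2}{80}.$$

Fix a candidate $x$, and put

$$\Xi=\max_y\{T(x,y)-\pi(y)+\|g-y\|_B^2/80\}.$$

Then $E\Xi\le\log E\exp\Xi\le3\|g-x\|_B^2/80$. The criterion (2.6) at $x$ is at most $\pi(x)+\Xi$. Since $T$ is antisymmetric, the criterion at $\hat g$ is at least

$$\pi(\hat g)-T(x,\hat g)-\pi(x)\ge\|g-\hat g\|_B^2/80-\Xi-\pi(x).$$

Therefore $E\|g-\hat g\|_B^2\le6\|g-x\|_B^2+160\pi(x)$. Choose $x$ within $1/\nu$ of $f$, using at most $1+K_B$ runs. The result follows because $L\le w$.

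*Monitored blocks.* Put $u=f-p$, so that $|u|\le2$ and $g-\hat g=e+u$. Let $\Lambda$ be a large constant. Cut $D$ from left to right into segments, closing a segment $\Delta$ as soon as $\|u\|_\Delta^2\ge\Lambda w$. The last segment may remain unclosed. Every segment has $\|u\|_\Delta^2\le(\Lambda+4)w$.

Call a closed segment *clean* if $\|e\|_\Delta^2+LK_\Delta\le w$. We claim that, given that the block enters a clean segment, an alarm occurs in that segment with probability at least $\kappa/4$.

A clean segment splits into at most $2r+K_\Delta\le(2r+1)w/L$ runs $A$ on which $u$ is a polynomial. With $a_A=\max_A|u|$, we have $\sum a_A^2|A|\ge\Lambda w$. Discard the runs for which

$$a_A<16\cdot2^{-L}\qquad\text{or}\qquad a_A^2|A|<\Lambda_1L,$$

where $\Lambda_1$ is another large constant. By (4.3), the discarded runs contribute at most $\{256+(2r+1)\Lambda_1\}w$ to the sum.

For each remaining run take $A'$ from Lemma 4.2. Choose $\eta_A\in\mathcal E$ with the sign of $u$ on $A'$, and with $a_A/32<|\eta_A|\le a_A/16$. Then $\eta_Au\ge8\eta_A^2$ on $A'$. If $\Lambda_1$ is large enough,

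$$m_A:=\lceil2(L+1)/\eta_A^2\rceil\le5120|A|/\Lambda_1\le|A'|/2 .$$

So at least $|A'|/2$ points $k$ begin a run of $m_A$ points inside $A'$. By (4.2), applied on $A$, at most $4\|e\|_A^2/\eta_A^2$ of them have $e_k^*>|\eta_A|$. For each of the others, the pair $(k,\eta_A)$ satisfies the hypothesis of Lemma 4.1(b) with $m=m_A$.

The starting probabilities of all these pairs add up to at least

$$\frac\kappa w\sum_A\big(c\,a_A^2|A|-4\|e\|_A^2\big)\ge\kappa\big[c\{\Lambda-256-(2r+1)\Lambda_1\}-4\big],$$

which is at least $\kappa$ if $\Lambda$ is large enough. Hence the randomization in (R.1) selects one of the pairs with probability at least $1-\exp(-\kappa)\ge\kappa/2$. The randomization is independent of the errors. So the path of the first selected probe raises an alarm inside $\Delta$ with probability at least $1/2$.

These events involve only the randomization and the errors in $\Delta$, and so are independent of the event that $\Delta$ is entered. When they occur and $\Delta$ is entered, either that probe or an earlier alarm ends the block in $\Delta$. This proves the claim.

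A block has at most one alarm, so the expected number of clean segments entered is at most $4/\kappa$. Every other segment entered, except possibly the last, lies in $B$ and has $\|e\|_\Delta^2+LK_\Delta>w$. Consequently

$$E\|u\|_B^2\le(\Lambda+4)\{(1+4/\kappa)w+E(\|e\|_B^2+LK_B)\},$$

and the lemma follows. ∎

The next two lemmas show that alarms are rare where $f$ is a single polynomial close to $g$. Their constants do not depend on $\kappa$.

LEMMA 4.5. *For a monitored block,*

$$wP(\text{alarm})\le66\kappa(w+\|f-p\|_D^2)+E\|e\|_B^2 .$$

PROOF. Let $D_0$ be the longest initial run of $D$, possibly empty, with $\|e\|_{D_0}^2\le w$. If the block ends with an alarm outside $D_0$, then $\|e\|_B^2>w$. This has probability at most $E\|e\|_B^2/w$. It remains to consider alarms in $D_0$.

Put $d=g-p$ and form $d^*$ on $D_0$. For each $x>0$, the sum of $\eta^2$ over those $\eta\in\mathcal E$ with $|\eta|<x$ is at most $3x^2$. By (4.2), the probability that a probe with $k\in D_0$ and $|\eta|<d_k^*$ is started is therefore at most

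$$12\kappa\|d\|_{D_0}^2/w\le24\kappa(1+\|f-p\|_D^2/w).$$

Lemma 4.1(a) applies to all the other probes, up to the end of $D_0$. The probability that one of them is started and raises an alarm in $D_0$ is at most $3\kappa\ell\exp(-L)/w\le6\kappa$. Since $|\mathcal E|\le4L$, the expected number of observations that they take in $D_0$ is at most $36\kappa L\ell/w$. By Markov's inequality they reach the limit in (R.2) with probability at most $36\kappa$. Adding the bounds completes the proof. ∎

Call a monitored block *regular* if its span and the span of its predecessor lie together in one piece of $f$.

LEMMA 4.6. *Let $F$ be the event that the current block is followed, in the same cycle, by a regular block. Write $D^+$ and $p^+$ for the span and baseline of that block. Then*

$$E\big(1_F\|f-p^+\|_{D^+}^2\big)\le C(w+E\|e\|_B^2).$$

PROOF. If $\ell<r$, the left side is at most $8r\le Cw$. Assume that $\ell\ge r$ and that $F$ is possible. Then $f$ is a single polynomial on $D\cup D^+$.

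Define $\hat b_a$ by (2.5), whether or not the block is completed. Conditioning on the $Y_k$ gives

$$E\hat b_a=\sum_{k\in D}\phi_a(k)g_k,\qquad \operatorname{var}\hat b_a\le1+2\ell/m\le3w.$$

Truncation does not increase the distance to $f$. So Lemma 4.2 and Bessel's inequality give

$$\|f-p^+\|_{D^+}^2\le C\|f-\tilde p\|_D^2\le2C\|e\|_D^2+2C\sum_a(\hat b_a-E\hat b_a)^2 .$$

On $F$ we have $D=B$. Multiply by $1_F$, bound the indicator by 1 in the last term, and take expectations. ∎

**4.3. Proofs of the risk bounds.** Let $W=\sum_ih_iv_i$ be the sum of the tolerances of all blocks begun. It is a bounded random variable. The sets $B$ partition the grid, so summing Lemma 4.4 over blocks gives

$$E\|\hat g-g\|^2\le C\{EW+\|e\|^2+LK(f)\}. \tag{4.4}$$

Let $h_*$ be the parameter of the last cycle, which is the largest of the $h_i$. Put $S_0=\rho^{1/2}S(f)=\sum_I|I|^{1/2}$. We shall show that, for a suitable $\kappa$,

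$$EW\le C(\|e\|^2+S_0Eh_*). \tag{4.5}$$

The last cycle contributes at most $5h_*\rho^{1/2}\le5h_*S_0$ to $W$. Every other cycle ends with an alarm. Tolerances grow geometrically within a cycle, so such a cycle contributes at most four times the tolerance of the block in which its alarm occurred.

Consider first the monitored blocks that are not regular and have $2^j\le\ell<2^{j+1}$. Their predecessors were completed, so their spans are disjoint and have at least $2^{j-1}$ points each. Each such point is at distance less than $3\cdot2^j$ from an end of the piece containing it. There are at most $\sum_I\min(|I|,6\cdot2^j)$ points with that property. Hence there are at most $12\sum_I\min(1,2^{-j}|I|)$ of these blocks. The tolerances of all monitored blocks that are not regular therefore add up to at most

$$12h_*\sum_I\sum_{j\ge0}2^{(j+1)/2}\min(1,2^{-j}|I|)\le Ch_*S_0 .$$

By Lemmas 4.5 and 4.6, the expected sum of the tolerances of the regular blocks with an alarm is at most $C\kappa EW+C\|e\|^2$. Altogether,

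$$EW\le C_1\kappa EW+C(\|e\|^2+S_0Eh_*),$$

where $C_1\ge1$ depends only on $r$. We fix $\kappa=1/(2C_1)$, and (4.5) follows.

In the next two proofs, $V$ denotes the value of $V_{i-1}$ for the last cycle $i$. The assertions about the budget were proved in Lemma 4.3.

PROOF OF THEOREM 3.1. Put $a=36L^2/\nu$. Each cycle before the last has $h_i=aV_{i-1}$, and (4.3) gives $V_i^2-V_{i-1}^2\le7V_{i-1}v_i$. Hence $aV^2\le7W+a\rho$. Since $h_*\le aV$ and $\rho\le S_0^2$, for any $\lambda>0$ we have

$$S_0h_*\le\lambda aV^2+aS_0^2/\lambda\le7\lambda W+(\lambda+\lambda^{-1})aS_0^2 .$$

For a small enough constant $\lambda$, (4.5) gives $EW\le C(\|e\|^2+aS_0^2)$. Substitute this in (4.4) and divide by $\rho$. ∎

PROOF OF THEOREM 3.3(a). Let $f$ be the truncation of a minimizer in (2.2). Then $\|e\|^2\le\delta\rho$, $K(f)\le C\delta\rho$ and $S_0\le CV_0$.

Put $a=36L/\nu$. From $V_i^3-V_{i-1}^3\le43V_{i-1}^2v_i$ we obtain $aV^3/V_0\le43W+aV_0^2$. Also, for any $\lambda>0$,

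$$S_0h_*\le CaV^2\le Ca(\lambda V^3/V_0+\lambda^{-2}V_0^2).$$

For small $\lambda$, (4.5) gives $EW\le C(\|e\|^2+aV_0^2)\le CL\delta\rho$. Now use (4.4). ∎

PROOF OF COROLLARY 3.5. Let $x,y>0$. Cut the grid points in each interval of the first kind into as few pieces as possible of at most $\lceil\rho x\rceil$ points. Treat the other intervals in the same way, with $y$ in place of $x$. Taylor's theorem and the Cauchy–Schwarz inequality give an $f$ with

$$\rho^{-1}\|g-f\|^2\le\Pi(\alpha x)^{2r}+y^{2r},$$

$$K(f)\le m+\Pi x^{-1}+y^{-1},\qquad S(f)\le m^{1/2}+\Pi x^{-1/2}+y^{-1/2}.$$

Apply (3.1) with $y^{2r+1}=L^2/\nu$ and $\alpha^{2r}x^{2r+1}=\Pi L^2/\nu+L/\rho$. ∎

**4.4. Proofs of the lower bounds.** The errors are now $N(0,1)$. Let $b$, $J$ and $M$ be positive integers, with $M$ a multiple of $16^J$. A *cell* $Q$ is a run made of $M$ consecutive *sites*, each of $b$ grid points.

Define a prior on $Q$ as follows. With probability $1/2$, put $g=0$ on $Q$. Otherwise choose $j$ uniformly from $\{1,\ldots,J\}$, divide the sites into consecutive groups of $4^j$, and choose one group $G$ uniformly. Put $g=\pm2^{-j}$ on the sites of $G$, with an independent fair sign for each site, and $g=0$ on the rest of $Q$.

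Every nonzero outcome has $\|g\|_Q^2=b$. Every outcome is piecewise constant on $Q$ with at most $4^J+2$ pieces, and these satisfy

$$\sum|I|^{1/2}\le4^Jb^{1/2}+2|Q|^{1/2}\le3|Q|^{1/2}.$$

LEMMA 4.7. *Let the signal outside $Q$ have any prior, independent of that on $Q$. Suppose an unrestricted design takes at most $MJ/216$ observations in $Q$ on average under the prior. Then every estimator has Bayes risk $E\|\hat g-g\|_Q^2\ge b/16$.*

PROOF. Include the randomization and the signal outside $Q$ in the data. Let $P_0$ be the law of the data when $g=0$ on $Q$, and let $P_{j,G}$ be its law given $(j,G)$, averaged over signs. Let $T_i$ be the number of observations in site $i$, and put

$$\beta_{j,G}=\sum_{i\in G}E_0\min(1,16^{-j}T_i^2).$$

Fix $(j,G)$ and put $\theta=2^{-j}$. Halt the design as soon as some site of $G$ has been observed $4^j$ times. Under $P_0$ this happens with probability at most $\beta_{j,G}$.

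In the halted experiment, let $T_i'$ and $X_i$ be the number and the sum of the observations in site $i\in G$. Then $T_i'\le\min(T_i,4^j)$. The likelihood ratio of $P_{j,G}$ to $P_0$ in this experiment is

$$\prod_{i\in G}\cosh(\theta X_i)\exp(-\theta^2T_i'/2).$$

Under $P_0$, the running versions of $X_i^2-T_i'$ and $X_i^4-6T_i'X_i^2+3T_i'^2$ are martingales. The first gives $E_0X_i^2=E_0T_i'$. The second, with the Cauchy–Schwarz inequality, gives $E_0X_i^4\le36E_0T_i'^2$. Since $\log\cosh x\ge x^2/2-x^4/12$, the $P_0$-expectation of minus the log likelihood ratio is at most

$$3\theta^4\sum_{i\in G}E_0T_i'^2\le3\beta_{j,G}.$$

The original and halted experiments agree unless the halt occurs. By Pinsker's inequality, the total variation distance between $P_0$ and $P_{j,G}$ is therefore at most

$$\min\{1,\ \beta_{j,G}+(3\beta_{j,G}/2)^{1/2}\}\le3\beta_{j,G}^{1/2}.$$

For $T\ge0$ we have $\sum_j\min(4^j,4^{-j}T^2)\le3T$. Also $E_0\sum_iT_i\le2MJ/216$, because $g=0$ on $Q$ with prior probability $1/2$. Hence the average of $\beta_{j,G}$ over $(j,G)$ is

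$$\frac1{MJ}\sum_iE_0\sum_{j=1}^J\min(4^j,4^{-j}T_i^2)\le\frac1{36}.$$

By Jensen's inequality, the mixture $P_1$ of the $P_{j,G}$ is within $1/2$ of $P_0$ in total variation. Let $F$ be the event $\|\hat g\|_Q^2\ge b/4$. The loss on $Q$ is at least $b/4$ on $F$ when $g=0$ there, and at least $b/4$ off $F$ otherwise. The Bayes risk is thus at least $(b/8)\{P_0(F)+P_1(F^c)\}\ge b/16$. ∎

Assume (3.2), and take

$$J=\lfloor(\epsilon/8)\log_2\nu\rfloor,\qquad b=\lfloor J\rho/(1728\nu)\rfloor .$$

For large $\nu$ we have $J\asymp L$, $b\asymp J\rho/\nu$ and $4^J+3\le\rho/(J\nu)$.

Consider a run of $n$ grid points and an integer $m\ge1$ with

$$16^Jmb\le n. \tag{4.6}$$

Let $M$ be the largest multiple of $16^J$ with $mMb\le n$, so that $n\le2mMb$. Place $m$ cells at the start of the run, with independent priors as above, and put $g=0$ on the remainder. For every outcome, the contributions of the run to $S$ and to $K/\rho$ are at most

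$$4(mn/\rho)^{1/2}\qquad\text{and}\qquad m/(J\nu), \tag{4.7}$$

respectively.

Suppose the expected number of observations in the run is at most $2\nu n/\rho$. Then at least $m/2$ of the cells receive on average at most $4\nu n/(\rho m)\le MJ/216$ observations each. By Lemma 4.7, the prior average of $R(\hat g,g)$ is at least

$$mb/(32\rho)\ge c\,mJ/\nu. \tag{4.8}$$

PROOF OF THEOREM 3.3(b). Take $n=\rho$ and $m=\lfloor\nu\delta/17\rfloor$. Then $16^Jmb\le J\nu^{-\epsilon/2}\rho$, so (4.6) holds for large $\nu$. By (4.7), every outcome has $R^*(g)\le17m/\nu\le\delta$. The result follows from (4.8). ∎

PROOF OF THEOREM 3.2. Take $J$ consecutive runs of $n=\lfloor\rho/J\rfloor$ points, starting at the first grid point. Place $m_i=4^iJ$ cells in the $i$th run, with all cells independent, and put $g=0$ elsewhere. Since $16^Jm_ib\le J^2\nu^{-1/4}\rho$, condition (4.6) holds for large $\nu$. Under this prior some run, say the $i$th, receives on average at most $\nu/J\le2\nu n/\rho$ observations.

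Now change the prior by putting $g=0$ after the $i$th run. Because the rule is online, this does not change the law of the number of observations in the $i$th run. By (4.8), the average risk under the new prior is at least $c\,4^iJ^2/\nu$.

By (4.7), every outcome of the new prior is piecewise constant with

$$S\le1+4\sum_{j=1}^i2^j\le8\cdot2^i,\qquad \frac K\rho\le\frac1\rho+\sum_{j=1}^i\frac{4^j}\nu\le\frac{2\cdot4^i}\nu .$$

Hence $R^*(g)\le66\cdot4^i/\nu$ for every outcome, and the theorem follows. ∎

PROOF OF THEOREM 3.4. Put $b=\lfloor\rho/\nu\rfloor$ and $m=\lfloor\nu^{1/2}\rfloor$. The grid contains $m$ disjoint groups, each of $m$ consecutive sites of $b$ points. One group receives on average at most $\nu/m\le4m$ observations. Give its sites independent fair values $\pm1$, and put $g=0$ elsewhere.

Given the design, a site observed $T$ times contributes at least $b\,\Phi(-T^{1/2})$ to the Bayes value of $E\|\hat g-g\|^2$, where $\Phi$ is the standard normal distribution function. This bound is convex and decreasing in $T$. So the average risk is at least $mb\,\Phi(-2)/\rho\ge c\nu^{-1/2}$.

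Every outcome has $S\le3$ and $K\le m+2$. Hence $R^*(g)\le9/\nu+3\nu^{1/2}/\rho$, which gives the result. ∎

**4.5. Proof of Theorem 3.6.** Constants may now depend on $g_{\rm s}$ and $\gamma$. Suppose $m\ge\lceil16\log\rho\rceil$ independent observations have variances at most 1 and means within $x$ of $\mu$. By the inequalities of Chebyshev and Hoeffding, their median of means $\hat\mu$ satisfies

$$P\{|\hat\mu-\mu|>x+C(m^{-1}\log\rho)^{1/2}\}\le\rho^{-2}. \tag{4.9}$$

*Step 1: Quiet times.* Let $t<t_0$ or $t>t_2+2\tau$, with $t$ not in the first window. The preceding window, and the part of the current window up to $t$, do not meet $\mathcal J$. By (3.5) and (4.9), with probability tending to 1 we have $|g-p|\le\eta_0$ on all such parts of windows.

There are $O(\rho\log\rho)$ possible probes. Apply Lemma 4.1(a), conditionally on the past at the start of each window. It shows that, with probability tending to 1, no alarm occurs outside $[t_0,t_2+2\tau]$. All fast times then lie in $[t_0,t_2+4\tau]$.

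On this event, any probe running outside $[t_0,t_2+5\tau]$ was started at a slow time. By Lemma 4.1(a), the expected number of steps that such probes take there, in windows with an accurate baseline, is at most $9\rho_0\sum_\eta\eta^2\le24\rho_0$. The baselines use at most $\rho_0$ observations. This gives the bound on the sample size.

*Step 2: Sharp fluctuations depart from any baseline.* Let $a=\sup|\gamma|=|\gamma(x_0)|$, and let $\eta_*$ be the largest power of $1/2$ not exceeding $a/28$. Eventually $\eta_*\ge\eta_0$.

Split the support of a sharp fluctuation at $s_i+x_0/\alpha_i$. The support has length at most $\tau$, so one of the two resulting open intervals lies in a single window. The baseline $p$ is constant there. The values of $g$ at the ends of this interval differ by at least $a-O(\tau)$, so $|g-p|\ge a/3$ at one end.

By the Lipschitz property, the interval contains a run of $\lfloor c\rho/\alpha_i\rfloor$ grid points on which $g-p$ has constant sign and $|g-p|\ge a/4$. The run is determined at the start of its window. Lemma 4.1(b) applies on it, with $\eta=\pm\eta_*$ of the appropriate sign. Put $m_0=\lceil4H/\eta_*^2\rceil$. By (3.6), $m_0=o(\rho/\bar\alpha)$.

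*Step 3: The first alarm.* Cut each of these runs into disjoint segments of $2m_0$ points. The run of fluctuation $i$ yields at least $c\rho/(\alpha_im_0)$ segments.

Given the past, a probe of the required amplitude is started in the first half of a segment with probability at least $1-\exp(-m_0\eta_*^4\rho_0/\rho)$. It then raises an alarm within the segment with probability at least $1/2$. So the probability of no alarm in $[t_0,t_1)$ is at most

$$\exp\Big\{-c\min(\rho_0,\rho/m_0)\sum\alpha_i^{-1}\Big\},$$

where the sum is the one in (3.7). This tends to zero by (3.6) and (3.7).

*Step 4: Persistence.* For a sharp fluctuation, form the sums (2.3) from the start of its run. By Lemma 4.1(b) with $x=H$, we have $Z_{m_0}>H$ with probability at least $1-\rho^{-3}$. There are at most $\rho$ fluctuations, so with probability tending to 1 this holds for all the sharp ones.

As in the cumulative sum test of Page (1954), consider the probe that begins just after the minimum of $Z_0=0,Z_1,\ldots,Z_{m_0}$. Its statistic stays nonnegative until it reaches $H$. Thus every sharp fluctuation whose run consists of fast times produces an alarm.

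By (3.8), an alarm at $t\in[t_0,t_2-\tau]$ is then followed by another in $(t,t+\tau]$. Starting from the alarm of Step 3, alarms continue in this way until one falls in $(t_2-\tau,t_2]$. Hence all of $[t_1,t_2+\tau]$ is fast.

*Step 5: Estimation.* Put $m=\lceil(\rho\log\rho/\bar\alpha)^{1/2}\rceil$. Then $m/\log\rho\to\infty$ and $m\bar\alpha/\rho\to0$. A sharp fluctuation exists, so $\bar\alpha\ge2/\tau$ and $m/\rho=o(\tau)$. By Step 4, with probability tending to 1 all the observations needed for $\hat g$ on $[t_1,t_2]$ are taken.

The Lipschitz constant of $g$ is $O(\bar\alpha)$. Apply (4.9), with $x=O(m\bar\alpha/\rho)$, to each of the at most $\rho$ runs of $m$ grid points. A union bound completes the proof. ∎
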